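# State Observers for a Salient Pole Synchronous Generator with Stator Losses: Fully Unknown Inputs and Exact Solvability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bobtsov, Ortega, Lorenz-Meyer and Schiffer proposed an observer for the fourth-order model of a salient, lossy synchronous generator that uses a Phasor Measurement Unit (PMU) and a measurement of the mechanical power. We construct an observer that needs no input measurement and no mechanical parameter, for phasor models with known electrical parameters and any number of damper windings. It converges exponentially, from every initial estimate, along every bounded motion on which two direct-axis fluxes $p$ and $r$ stay above a positive constant. Its speed estimate uses either a known acceleration bound or a linearly growing gain. The sign condition is exact. When no network model is used, an observer without input measurements exists on an open connected region of the $(p,r)$-plane if and only if $pr>0$ there. If the mechanical power and parameters are known, the exact condition is $r\neq0$, whether or not the field voltage is measured.

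## I. Introduction

Dynamic state estimation aims to supply grid operators with the internal variables of synchronous generators (SGs) during transients. A PMU provides the terminal voltage and current of a machine. Its two inputs, the mechanical power and the field voltage, are plant signals that an operator often cannot access. It is therefore important to know when the terminal data suffice.

Kalman-type filters and smoothers with unknown inputs have been developed for this purpose [4], [5], and the idea of computing internal states directly from terminal quantities is older [6]. To the best of our knowledge, these works do not prove global convergence. Robust observers with error bounds are designed in [7], and rank tests for local observability with known inputs are given in [8].

Global convergence was obtained in [2] for the third-order model, whose angle is an algebraic function of the data. The speed estimate there relies on an excitation condition and on constant or measured mechanical power. The algebraic property is lost in the fourth-order model, which was treated in [3] with known inputs, no saliency and no stator resistance.

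The closest work is that of Bobtsov, Ortega, Lorenz-Meyer and Schiffer [1], who allow saliency and stator losses and, in their Proposition 4, dispense with the field voltage. Three restrictions remain.

**(i)** The mechanical power, the inertia and the damping must be known.

**(ii)** The model is of order four and has no magnetic saturation.

**(iii)** The domain of validity is not identified. Convergence is stated for all initial conditions, but some restriction is unavoidable (Remark 1).

This paper addresses all three. Our main result, Proposition 1, characterizes the regions of the plane of two fluxes $(p,r)$ on which the state can be observed with two, one or no measured inputs, the single input being the mechanical power. Proposition 2 gives the observer without inputs, valid for bounded motions with $p$ and $r$ uniformly positive. For the fourth-order model with the usual ordering of reactances, it is enough that field flux and field current be uniformly positive. Corollary 1 extends this observer to the standard saturation model. Electrical parameters are assumed known throughout.

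The design integrates a copy of the quadrature-axis circuits, with the angle estimate confined to an arc computed from the data. On this arc the nonlinearity is monotone, which gives global convergence. The converse is a nonlinear instance of the principle that unknown-input observers need stable zero dynamics [9]. The flux $r$ is the "active flux" of the drives literature [10], and the speed is obtained with Levant's differentiator [11].

Section II presents the model and the main result. Sections III and IV construct the observers without and with the mechanical power. Section V proves necessity, and optimality of the steady-state rate and of the noise orders. Section VI concludes.

## II. Synchronous Generator Model and PMU Measurements

### A. Two-axis model with an arbitrary number of damper windings

Let $\delta$ be the rotor angle, $\omega$ the speed deviation, $u_1=P_m$ the mechanical power and $u_2=E_f$ the field voltage. We consider

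$$\dot\delta=\omega,\qquad \dot\omega=-a_0\omega+b_0(u_1-P_e),\tag{1a}$$

$$M\dot z=-Gz+bI_q,\qquad E_d'=b^\top z,\tag{1b}$$

$$\dot\eta=F\eta+f_1E_q'+f_2I_d,\tag{1c}$$

$$\dot E_q'=g^\top\eta+g_1E_q'+g_2I_d+g_0u_2,\tag{1d}$$

where $P_e=E_q'I_q+E_d'I_d+(X_q'-X_d')I_dI_q$. As in [1], the stator equations are algebraic:

$$V_q=E_q'-RI_q-X_d'I_d,\qquad V_d=E_d'-RI_d+X_q'I_q.\tag{2}$$

The state is $x=(\delta,\omega,E_q',z,\eta)$, with $z\in\mathbb R^n$, $n\ge1$, and $\eta\in\mathbb R^m$, $m\ge0$. The matrices $M,G$ are symmetric positive definite and $F$ is Hurwitz. Moreover $b\ne0$, $g_0\ne0$, $R\ge0$ and $a_0,b_0,X_d',X_q'>0$. We set

$$c:=b^\top G^{-1}b,\qquad X_q:=X_q'+c,\qquad T:=\lambda_{\max}(G^{-1}M).$$

*1) The fourth-order model.* The model of [1] is the case $n=1$, $m=0$, $z=E_d'$, with

$$b=1,\quad G=\frac1{X_q-X_q'},\quad M=T_{q0}'G,\quad g_0=-g_1=\frac1{T_{d0}'},\quad g_2=-\frac{X_d-X_d'}{T_{d0}'}.$$

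Here $X_q>X_q'$, as in any machine with a quadrature-axis rotor circuit, and $T=T_{q0}'$.

*2) Higher-order models.* In the standard equivalent circuits [14], [15], the quadrature-axis rotor fluxes $\Psi$ and currents $i$ satisfy

$$\Psi=\mathcal Li-X_{aq}\mathbf 1I_q,\qquad \dot\Psi_k=-\omega_0R_ki_k,\qquad \mathcal L=X_{aq}\mathbf 1\mathbf 1^\top+\operatorname{diag}(X_k),$$

and $V_d=-RI_d+(X_l+X_{aq})I_q-X_{aq}\mathbf 1^\top i$. Here $\omega_0$ is the synchronous speed, $X_{aq}$ is the mutual reactance, and $X_l,X_k$ are leakage reactances. This gives (1b) and the second equation in (2), with

$$z=-\Psi,\quad M=\operatorname{diag}(\omega_0R_k)^{-1},\quad G=\mathcal L^{-1},\quad b=X_{aq}G\mathbf 1,\quad X_q=X_l+X_{aq}.$$

Each direct-axis damper flux obeys $\dot\eta_k=-\omega_0(R_{kd}/X_{kd})(\eta_k-\Psi_{ad})$, where $\Psi_{ad}=E_q'-(X_d'-X_l)I_d$. This is (1c). Finally, $E_q'$ is a linear combination of $\eta$ and the field flux in which the latter has a nonzero coefficient, which gives (1d).

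In these models the primed symbols stand for the subtransient quantities. The usual sixth-order model has $n=2$, $m=1$.

### B. Available PMU measurements

The PMU delivers the phasors $V=V_te^{j\theta_t}$ and $I=I_te^{j\phi_t}$. With a bar denoting conjugation,

$$\bar Ve^{j\delta}=V_q+jV_d,\qquad \bar Ie^{j\delta}=I_q+jI_d.$$

Define the known signals

$$A:=V+(R+jX_q')I,\qquad B:=A+jcI,\qquad A_d:=V+(R+jX_d')I,$$

and the unknown fluxes

$$p:=E_q'+(X_q'-X_d')I_d,\qquad r:=E_q'+(X_q-X_d')I_d.$$

Since $r-p=cI_d$, the pair $(p,r)$ is a linear change of coordinates of $(E_q',I_d)$. From (2),

$$\bar Ae^{j\delta}=p+jE_d',\qquad \bar Be^{j\delta}=r+j(E_d'-cI_q),\tag{3}$$

$$E_q'=\operatorname{Re}(\bar A_de^{j\delta}),\qquad P_e=\operatorname{Re}(B\bar I).\tag{4}$$

### C. Problem formulation and main result

A *motion* is a solution $(x,u,V,I)$ of (1), (2) on $[0,\infty)$ in which $x$ is locally absolutely continuous, $u,V,I$ are Lebesgue measurable, and every signal except possibly $\delta$ is bounded. Jumps of the phasors and pole slipping are thus allowed. As in [1]–[3], no network equation is imposed, so the observers apply separately to each machine of a grid.

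An *operating region* is a nonempty open connected set $\Omega\subset\mathbb R^2$. A motion *evolves in* $\Omega$ if $(p,r)$ remains in a compact subset of $\Omega$.

An *observer* is any deterministic causal map that produces an estimate $\hat x$ from the available signals. We consider three cases, the first two being those of [1].

- **PF1** (complete input measurement): $V,I,u_1,u_2$ are available.
- **PF2** (partial input measurement): $V,I,u_1$ are available.
- **PF3** (no input measurement): only $V,I$ are available.

A problem is *solvable on* $\Omega$ if a single observer gives $\hat x-x\to0$ exponentially along every motion evolving in $\Omega$. Angles are compared modulo $2\pi$, and the constants of the exponential bound may depend on the motion.

**Proposition 1.** *Consider (1), (2) and an operating region $\Omega$.*

**(i)** *PF3 is solvable on $\Omega$ if and only if $pr>0$ at every point of $\Omega$.*

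**(ii)** *Each of PF1 and PF2 is solvable on $\Omega$ if and only if $r\ne0$ at every point of $\Omega$.*

*When the condition holds, an explicit finite-dimensional time-varying observer solves the problem from every initial estimate. When it fails, no observer achieves even asymptotic convergence of the angle along all motions evolving in $\Omega$.*

The proof is completed in Subsection V-B.

**Remark 1.** The *reflection*

$$(\delta,E_q',z,\eta,u_2)\mapsto(\delta+\pi,-E_q',-z,-\eta,-u_2)$$

maps motions to motions, preserves $V,I,u_1,\omega$, and reverses the signs of $p$ and $r$. Hence no PF2 or PF3 observer converges along all motions, and [1, Proposition 4] must be read with a restriction. By the same symmetry, it suffices to construct observers for $r>0$.

**Remark 2.** In the fourth-order model, $E_q'$ is proportional to the field flux and $E_q'+(X_d-X_d')I_d$ to the field current. If $X_d'\le X_q'<X_q\le X_d$, then $p$ and $r$ are convex combinations of these two quantities. They are therefore positive whenever field flux and field current are, whatever the load angle and the speed.

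## III. State Observer without Input Measurement

Subsection III-A contains two lemmata, one for the angle and one for the speed. The observer is given in Subsection III-B.

### A. Preliminary lemmata

Take $\arg$ in $(-\pi,\pi]$, with $\arg0=0$. For $AB\ne0$ put

$$\gamma=\arg(B\bar A),\qquad \gamma^+=\max\{\gamma,0\},\qquad \gamma^-=\min\{\gamma,0\},$$

and define, for $s\in\mathbb R$,

$$\Theta(s):=\arg A+\arcsin\Big(\operatorname{sat}_{[-\cos\gamma^+,\ \cos\gamma^-]}\frac s{|A|}\Big),\tag{5}$$

where sat is the projection onto the indicated interval. For $AB=0$ put $\Theta=0$. In both cases let

$$\Phi(s):=s-c\operatorname{Re}\big(\bar Ie^{j\Theta(s)}\big).$$

**Lemma 1.** *For all $V,I\in\mathbb C$, the function $\Phi$ is continuous and nondecreasing. Let $\delta$ be any angle for which $p=\operatorname{Re}(\bar Ae^{j\delta})$ and $r=\operatorname{Re}(\bar Be^{j\delta})$ are positive, and let $s_0=\operatorname{Im}(\bar Ae^{j\delta})$. Then, for every $s\in\mathbb R$,*

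$$|e^{j\Theta(s)}-e^{j\delta}|\le\frac2p|s-s_0|,\tag{6}$$

*and $\Phi(s)-\Phi(s_0)=k(s-s_0)$ for some $k$ satisfying*

$$\min\Big\{1,\frac r{2|A|}\Big\}\le k\le\max\Big\{1,\frac{2|B|}p\Big\}.\tag{7}$$

*Proof.* If $AB=0$, then $\Phi(s)-s$ is constant and no such $\delta$ exists. Let $AB\ne0$. The interval in (5) is the image under the sine of

$$\Gamma=[\gamma^+-\tfrac\pi2,\ \gamma^-+\tfrac\pi2]=\{\vartheta:\ |\vartheta|\le\tfrac\pi2,\ |\vartheta-\gamma|\le\tfrac\pi2\}.$$

Write $\hat\delta=\Theta(s)=\arg A+\vartheta$ with $\vartheta\in\Gamma$, and set

$$\hat s=|A|\sin\vartheta,\qquad \hat p=|A|\cos\vartheta\ge0,\qquad \hat r=|B|\cos(\vartheta-\gamma)\ge0.$$

Thus $\hat s$ is the projection of $s$ onto $|A|\sin\Gamma$. Since $\bar B=\bar A-jc\bar I$,

$$\Phi(s)=(s-\hat s)+\operatorname{Im}(\bar Be^{j\hat\delta})=(s-\hat s)+|B|\sin(\vartheta-\gamma).$$

Both terms are continuous and nondecreasing in $s$.

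As $p>0$, we may write $\delta=\arg A+\vartheta_0$ with $|\vartheta_0|<\pi/2$. Then $|\vartheta_0-\gamma|<3\pi/2$, so $r>0$ forces $|\vartheta_0-\gamma|<\pi/2$. Hence $\vartheta_0$ is interior to $\Gamma$. It follows that $\Theta(s_0)=\delta$, that $\hat s$ lies between $s_0$ and $s$, and that $\Delta=\vartheta-\vartheta_0\in(-\pi,\pi)$.

Multiply the identity

$$e^{j\hat\delta}-e^{j\delta}=j\tan(\Delta/2)\,(e^{j\hat\delta}+e^{j\delta})$$

by $\bar A$ and by $\bar B$, and take imaginary parts:

$$\hat s-s_0=(\hat p+p)\tan\frac\Delta2,\qquad \operatorname{Im}\big(\bar B(e^{j\hat\delta}-e^{j\delta})\big)=(\hat r+r)\tan\frac\Delta2.$$

The first equality gives (6), because $|e^{j\hat\delta}-e^{j\delta}|\le2|\tan(\Delta/2)|$. Together they give

$$\Phi(s)-\Phi(s_0)=(s-\hat s)+\frac{\hat r+r}{\hat p+p}(\hat s-s_0).$$

So $k$ can be taken as a convex combination of $1$ and $(\hat r+r)/(\hat p+p)$. This ratio lies between $r/(2|A|)$ and $2|B|/p$. ∎

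The next lemma concerns the differentiator of [11], with a varying gain as in [12]. We prove the estimate we need with a Lyapunov function of the type introduced in [13]. Write $\lceil s\rfloor^a=|s|^a\operatorname{sign}s$, and let Sgn be the set-valued sign, with $\operatorname{Sgn}0=[-1,1]$.

**Lemma 2.** *Let $\varphi$ be a real function whose derivative is $L_*$-Lipschitz. Let $\check\varphi$ be measurable, with $|\check\varphi-\varphi|\le N_0e^{-\lambda t}+\epsilon$ and $\lambda>0$. Let $L(t)=L_0+L_1t$, where $L_0>0$, $L_1\ge0$, and either $L_1>0$ or $L_0\ge L_*$. Then every solution of*

$$\dot\zeta_1=\zeta_2-3L^{1/2}\lceil\zeta_1-\check\varphi\rfloor^{1/2},\qquad \dot\zeta_2\in-2L\operatorname{Sgn}(\zeta_1-\check\varphi)\tag{8}$$

*satisfies, for all large $t$ and with an absolute constant $C_0$,*

$$|\zeta_2-\dot\varphi|\le C_0\frac{L(t)}{\sqrt{L_0}}\big(\sqrt{N_0}\,e^{-\lambda t/2}+\sqrt\epsilon\big).$$

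*Proof.* The right-hand side of (8) is measurable in $t$, upper semicontinuous in $\zeta$, has compact convex values and grows at most linearly in $\zeta$. So solutions exist on $[0,\infty)$. Consider times at which $L\ge L_*$, and put

$$e_1=\frac{\zeta_1-\varphi}L,\qquad e_2=\frac{\zeta_2-\dot\varphi}{3L},\qquad \nu=\frac{\check\varphi-\varphi}L,\qquad \ell=\frac{\dot L}L\ge0.$$

Then

$$\dot e_1=3\big(e_2-\lceil e_1-\nu\rfloor^{1/2}\big)-\ell e_1,\qquad \dot e_2=-\frac a3-\ell e_2,$$

with $a\in2\operatorname{Sgn}(e_1-\nu)+[-1,1]$. Let

$$W=\tfrac23|e_1|^{3/2}-e_1e_2+\tfrac23|e_2|^3.$$

Young's inequality $|e_1e_2|\le\frac12|e_1|^{3/2}+\frac{16}{27}|e_2|^3$ gives

$$W\ge\tfrac16|e_1|^{3/2}+\tfrac2{27}|e_2|^3,\qquad e_1\partial_1W+e_2\partial_2W\ge0.$$

The terms in $\ell$ can therefore be dropped, and $3\dot W\le U(e_1,e_2,\nu)$, where

$$U:=\max_a\Big\{9\big(\lceil e_1\rfloor^{1/2}-e_2\big)\big(e_2-\lceil e_1-\nu\rfloor^{1/2}\big)+a\big(e_1-2\lceil e_2\rfloor^2\big)\Big\}.$$

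We claim that $U(e_1,e_2,0)<0$ away from the origin. By symmetry, take $e_1=s^2$ with $s\ge0$.

- If $s=0$, then $|a|\le3$ and $U\le-3e_2^2$.
- If $s>0$ and $e_2\le0$, then $a\in[1,3]$ and $U\le-6s^2-3e_2^2$.
- If $s>0$ and $e_2>0$, then $a\in[1,3]$ and the expression in braces is $-(9-a)s^2+18se_2-(9+2a)e_2^2$. It is negative because $(9-a)(9+2a)-81=a(9-2a)>0$.

The function $U$ is upper semicontinuous. Under the scaling $(e_1,e_2,\nu)\mapsto(\tau^2e_1,\tau e_2,\tau^2\nu)$, it has degree 2, while $W$ has degree 3. By compactness of $\{W=1\}$, there are absolute constants $c_1,c_2>0$ such that $U\le-9c_1W^{2/3}$ whenever $W>0$ and $|\nu|\le c_2^2W^{2/3}$.

Thus $\varrho=W^{1/3}$ satisfies $\dot\varrho\le-c_1$ whenever

$$\varrho>\varrho_0(t):=\frac{\sqrt{N_0}\,e^{-\lambda t/2}+\sqrt\epsilon}{c_2\sqrt{L_0}}.$$

Eventually $|\dot\varrho_0|\le c_1/2$, so $\varrho\le\varrho_0$ from some finite time on. The result follows from $|e_2|\le(27/2)^{1/3}\varrho$. ∎

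### B. State estimator

**Assumption 1.** There is $\rho>0$, not necessarily known, such that $p(t)\ge\rho$ and $r(t)\ge\rho$ for all $t\geq 0$.

Write $|z|_M=(z^\top Mz)^{1/2}$ and $L_*=\operatorname{ess\,sup}(|\dot\omega|+\omega^2)$. The latter is finite for every motion.

**Proposition 2.** *Consider a motion satisfying Assumption 1. With $\Theta$ computed from the current values of $V$ and $I$, define*

$$M\dot{\hat z}=-G\hat z+b\operatorname{Re}(\bar Ie^{j\hat\delta}),\qquad \hat\delta=\Theta(b^\top\hat z),\tag{9a}$$

$$\hat E_q'=\operatorname{Re}(\bar A_de^{j\hat\delta}),\qquad \dot{\hat\eta}=F\hat\eta+f_1\hat E_q'+f_2\operatorname{Im}(\bar Ie^{j\hat\delta}),\tag{9b}$$

$$\hat\omega=\zeta_2^s\cos\hat\delta-\zeta_2^c\sin\hat\delta,\tag{9c}$$

*where $\zeta^c$ and $\zeta^s$ solve (8) with $\check\varphi=\cos\hat\delta$ and $\check\varphi=\sin\hat\delta$, respectively. The following hold for all initial conditions of the observer.*

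**(i)** *With $\tilde z=\hat z-z$ and $\lambda=\rho/(2T\sup|A|)$,*

$$|\tilde z(t)|_M\le e^{-\lambda t}|\tilde z(0)|_M,\qquad |e^{j\hat\delta}-e^{j\delta}|\le\frac2\rho|b^\top\tilde z|.$$

*The errors in $E_q'$ and $\eta$ also vanish exponentially.*

**(ii)** *If $L_1>0$ or $L_0\ge L_*$, then $\hat\omega-\omega\to0$ exponentially.*

**(iii)** *Let $L_1=0$ and $L_0\ge L_*$. There are $\epsilon_0,C>0$, depending only on the model, $\rho$, $\sup|V|$ and $\sup|I|$, with the following property. If $V$ and $I$ are read with measurable errors of modulus at most $\epsilon\le\epsilon_0$, the upper limits of the errors in $\delta,E_q',z,\eta$ are at most $C\epsilon$, and*

$$\limsup_{t\to\infty}|\hat\omega-\omega|\le C\sqrt{L_0\epsilon}.$$

*Proof.* The right-hand side of the differential equation in (9a) equals

$$-\Big(G-\frac{bb^\top}c\Big)\hat z-\frac bc\Phi(b^\top\hat z).$$

The Cauchy–Schwarz inequality gives

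$$(b^\top w)^2\le c\,w^\top Gw\qquad\text{for all }w\in\mathbb R^n.\tag{10}$$

By (10) and Lemma 1, this right-hand side is the negative of a continuous monotone map of $\hat z$. Carathéodory solutions therefore exist and are unique forward in time. They are bounded, since (9a) is a stable linear system with a bounded input.

**(i)** Put $\hat I_q=\operatorname{Re}(\bar Ie^{j\hat\delta})$. By (3), Lemma 1 applies with $s_0=b^\top z$, and $\Phi(s_0)=b^\top z-cI_q$. Hence

$$c(\hat I_q-I_q)=(1-k)\,b^\top\tilde z,\qquad k\ge\kappa:=\frac\rho{2\sup|A|},\tag{11}$$

where $\kappa\le1/2$ because $\rho\le p\le|A|$. Using (10),

$$\frac12\frac d{dt}|\tilde z|_M^2=-\tilde z^\top G\tilde z+\frac{1-k}c(b^\top\tilde z)^2\le-\kappa\,\tilde z^\top G\tilde z\le-\frac\kappa T|\tilde z|_M^2.\tag{12}$$

This proves the first bound, and the second is (6). The claim for $E_q'$ follows from (4). The error $\hat\eta-\eta$ obeys a Hurwitz linear system with an exponentially decaying input.

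**(ii)** The second derivatives of $\cos\delta$ and $\sin\delta$ are bounded by $L_*$. Since $\hat\omega=\operatorname{Im}\big(e^{-j\hat\delta}(\zeta_2^c+j\zeta_2^s)\big)$,

$$|\hat\omega-\omega|\le\Big|\zeta_2^c+j\zeta_2^s-\frac d{dt}e^{j\delta}\Big|+|\omega|\,|e^{j\hat\delta}-e^{j\delta}|.\tag{13}$$

By (i) and Lemma 2 with $\epsilon=0$, this is $O((1+t)e^{-\lambda t/2})$.

**(iii)** Apply Lemma 1 to the corrupted phasors and the true angle. For small $\epsilon_0$, the corresponding values of $p$ and $r$ are at least $\rho/2$. So (7) confines $k$ to a fixed interval $[\kappa',\kappa'']$ with $0<\kappa'\le1$. Moreover,

$$s_0=b^\top z+O(\epsilon),\qquad \Phi(s_0)=b^\top z-cI_q+O(\epsilon).$$

The equality in (11) thus holds up to $O(\epsilon)$, uniformly in $\hat z$. Then (12) becomes

$$\frac12\frac d{dt}|\tilde z|_M^2\le-\frac{\kappa'}T|\tilde z|_M^2+O(\epsilon)|\tilde z|_M,$$

so $|\tilde z(t)|_M\le e^{-\kappa't/T}|\tilde z(0)|_M+O(\epsilon)$. The bounds for $\delta,E_q',\eta$ follow as in (i). The speed bound follows from Lemma 2, (13) and $|\omega|\le\sqrt{L_0}$. ∎

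**Remark 3.** For the fourth-order model, (9a) is a single scalar equation without tuning gains:

$$T_{q0}'\dot{\hat E}_d'=-\hat E_d'+(X_q-X_q')I_t\cos(\hat\delta-\phi_t),\qquad \hat\delta=\Theta(\hat E_d').$$

The observer does not use the inertia, the damping, $X_d$ or $T_{d0}'$. It also avoids the open-loop integration whose noise sensitivity is pointed out in [1, Remark 3]. Since convergence is global, Assumption 1 need only hold from some time on.

Magnetic saturation is commonly represented by letting the mutual reactances depend on the air-gap voltage [14].

**Corollary 1.** *In the equivalent circuits of Subsection II-A, let the mutual reactances $X_{ad},X_{aq}$ be known, continuous, positive functions of $|V+(R+jX_l)I|$. Evaluate $p$, $r$ and the coefficients of (9) at their current values. Then, under Assumption 1, claims (i) and (ii) of Proposition 2 hold with $T$ replaced by its supremum over time.*

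*Proof.* The quantities $G,b,c,X_d',X_q',f_2$ become known bounded signals, with $G$ uniformly positive definite and $c$ bounded away from zero. The matrices $M$ and $F$ remain constant, since they involve only resistances and leakage reactances. Equations (1a)–(1c) and (2)–(4) remain valid. The proof of Proposition 2 does not use (1d), and it differentiates none of the varying coefficients. ∎

## IV. State Observer with Partial Input Measurement

When $u_1$ is measured, no condition on $p$ is needed, and $r$ only has to be positive on average.

**Assumption 2.** There are $\rho>0$ and $\rho_1\ge0$, not necessarily known, such that

$$\int_{t_1}^{t_2}r\,dt\ge\rho(t_2-t_1)-\rho_1\qquad\text{for all }t_2\ge t_1\ge0.$$

The filters (14a), (14b) below are those of [1], written for arbitrary $n$. What changes is the extraction of the angle, which tolerates zeros of the signal $\psi$ and resolves the ambiguity by $\pi$.

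**Proposition 3.** *Consider a motion satisfying Assumption 2. For any $\alpha>0$, define*

$$\dot v_1=v_2,\qquad \dot v_2=-a_0v_2+b_0\big(u_1-\operatorname{Re}(B\bar I)\big),\tag{14a}$$

$$M\dot\xi=-G\xi+jb\bar Ie^{jv_1},\qquad \psi=\bar Ae^{jv_1}-b^\top\xi,\tag{14b}$$

$$\dot\chi=-\alpha\chi+\psi^2,\qquad (1+t)\dot\mu=\psi-\mu,\tag{14c}$$

*with $\xi\in\mathbb C^n$ and $\chi,\mu\in\mathbb C$. Let*

$$\hat\delta=v_1-\arg\big(|\chi|\mu+\chi\bar\mu\big),\qquad \hat\omega=v_2,\qquad \hat z=\operatorname{Im}\big(e^{j(\hat\delta-v_1)}\xi\big),$$

*and let $\hat E_q',\hat\eta$ be given by (9b). Then $\hat x-x\to0$ exponentially, for all initial conditions of the observer.*

*Proof.* Let $\varepsilon_t$ denote any exponentially decaying signal. By (1a) and (4), $\omega-v_2$ decays at rate $a_0$. Hence $\delta=v_1+\theta+\varepsilon_t$, with

$$\theta=\delta(0)-v_1(0)+\frac{\omega(0)-v_2(0)}{a_0}.$$

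Let $w$ be the bounded real solution of $M\dot w=-Gw+bI_d$, $w(0)=0$. Since

$$j\bar Ie^{j(v_1+\theta)}=-I_d+jI_q+\varepsilon_t,$$

comparison with (1b) gives $e^{j\theta}\xi=-w+jz+\varepsilon_t$. With (3) we obtain

$$e^{j\theta}\psi=h+\varepsilon_t,\qquad h:=p+b^\top w=r-\frac d{dt}\big(b^\top G^{-1}Mw\big).\tag{15}$$

The signal $h$ is real and bounded. As $w$ is bounded, $h$ satisfies the inequality of Assumption 2 with some $\rho_2>0$ in place of $\rho_1$.

Put $\tau_0=2\rho_2/\rho$. On every interval of length $\tau_0$ we have $\int h\ge\rho\tau_0/2$, hence $\int h^2\ge\rho^2\tau_0/4$. Therefore

$$e^{2j\theta}\chi=Q+\varepsilon_t,\qquad Q(t):=\int_0^te^{-\alpha(t-\tau)}h^2(\tau)\,d\tau,$$

and $Q(t)\ge e^{-\alpha\tau_0}\rho^2\tau_0/4$ for $t\ge\tau_0$.

Next, $\mu(t)=\big(\mu(0)+\int_0^t\psi\big)/(1+t)$. So $\mu$ is bounded, and $\liminf\operatorname{Re}(e^{j\theta}\mu)\ge\rho$ by (15). Finally,

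$$e^{j\theta}\big(|\chi|\mu+\chi\bar\mu\big)=|\chi|\,e^{j\theta}\mu+e^{2j\theta}\chi\,\overline{e^{j\theta}\mu}=2Q\operatorname{Re}(e^{j\theta}\mu)+\varepsilon_t.$$

The leading term is real and eventually exceeds a positive constant. Hence $\hat\delta=v_1+\theta+\varepsilon_t=\delta+\varepsilon_t$ modulo $2\pi$, and $\hat z=z+\varepsilon_t$. The errors in $E_q'$ and $\eta$ are treated as in Proposition 2. ∎

**Remark 4.** For the fourth-order model, the estimate in [1, Proposition 4] is $v_1-\arctan(\operatorname{Im}\psi/\operatorname{Re}\psi)$. Suppose that the data are continuous and that $|\psi|$ is eventually bounded away from zero. Identity (15) does not rely on Assumption 2. It shows that $h$ eventually has a fixed sign and is bounded away from zero, so the motion or its reflection satisfies Assumption 2. Up to reflection, Proposition 3 therefore covers every such motion.

## V. Limits of State Observation

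### A. Construction of motions

**Lemma 3.** **(i)** *For all real $\delta,p,r,I_q$ there is an equilibrium with these values. It satisfies $\bar Be^{j\delta}=r$ and $u_1=rI_q$, and its value of $u_2$ depends only on $(p,r)$.*

**(ii)** *Let $V,I,\delta,z$ be of class $C^2$, bounded together with their first two derivatives, and let*

$$b^\top z=\operatorname{Im}(\bar Ae^{j\delta}),\qquad M\dot z=-Gz+b\operatorname{Re}(\bar Ie^{j\delta}).\tag{16}$$

*Then they belong to a motion with continuous inputs. If they are $O(\epsilon)$-close to an equilibrium in the uniform $C^2$ norm, the whole motion can be chosen uniformly $O(\epsilon)$-close to it.*

*Proof.* (i) The pair $(p,r)$ fixes $E_q'$ and $I_d$. Equations (1c), (1d) then fix $\eta$ and $u_2$. Take $\omega=0$, $z=G^{-1}bI_q$, $V$ from (2), and $u_1=P_e$. The two identities follow from (3) and (4).

(ii) Put $\omega=\dot\delta$ and define $E_q'$ by (4). Then (1b) and (2) hold. Solve (1c) for $\eta$, starting from its equilibrium value for the last claim. Define $u_1$ by (1a) and $u_2$ by (1d). Each step preserves the stated bounds, because $F$ is Hurwitz and $b_0g_0\ne0$. ∎

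Fix an equilibrium, marked by asterisks, with $p^*r^*\ne0$. Rotate the reference frame so that $\delta^*=0$. For a real signal $\sigma$ with $|\sigma|\le1$, consider the data

$$I=I^*+\epsilon\sigma(t),\qquad V=A^*-(R+jX_q')I,\tag{17}$$

for which $A\equiv A^*$. The first equation in (16) reads

$$b^\top z=b^\top z^*\cos\delta+p^*\sin\delta.$$

Near the equilibrium it defines $\delta$ as a smooth function of $z$. Also,

$$\operatorname{Re}(\bar Ie^{j\delta})=(I_q^*+\epsilon\sigma)\cos\delta-I_d^*\sin\delta.$$

The second equation in (16) therefore has linear part $M\dot z=-K(z-z^*)+\epsilon b\sigma$, where

$$K=G+\frac{I_d^*}{p^*}bb^\top,\qquad KG^{-1}b=\frac{r^*}{p^*}b.$$

The quadratic form $K$ is positive definite on $b^\perp$. The vector $G^{-1}b$ is $K$-orthogonal to $b^\perp$, and the form takes the value $cr^*/p^*$ on it.

Choose $S$ such that $S^\top MS$ is the identity and $S^\top KS=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, in increasing order. By Sylvester's law of inertia, $\lambda_1$ has the sign of $p^*r^*$ and all other $\lambda_k$ are positive. With $z-z^*=Sy$ and $\beta=S^\top b$, system (16) becomes, locally,

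$$\dot y=-\Lambda y+\epsilon\beta\sigma+N(y,\epsilon\sigma),\qquad p^*\delta=\beta^\top y+O(|y|^2),\tag{18}$$

where $N$ is smooth and vanishes to second order at the origin.

### B. Necessity of the sign conditions

Instability of (18) does not by itself exclude an observer, because the diverging solutions may leave the operating region. The proof below shows instead that the bounded solution depends on future data.

**Proposition 4.** **(i)** *For every $p\in\mathbb R$ there are two equilibria with flux pair $(p,0)$, the same $V,I,u_1,u_2$, and different angles.*

**(ii)** *Consider an equilibrium with $p^*r^*<0$, any neighborhood of it, and any PF3 observer. There is a motion with continuous inputs that stays in this neighborhood and along which the angle error does not tend to zero.*

*Proof.* (i) Fix $I_q\ne0$. By Lemma 3 there are equilibria with flux pair $(p,0)$ and quadrature currents $I_q$ and $-I_q$. The numbers $\pm I_q+jI_d$ are distinct and have the same modulus. We can therefore choose two distinct angles that give the same phasor $I$. Both equilibria have $B=0$, hence the same $V$. They also have $u_1=0$ and the same $u_2$.

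(ii) Here $\lambda_1<0$. Moreover $\beta_1\ne0$, since $K$ is positive definite on $b^\perp$. On bounded continuous functions $d:[0,\infty)\to\mathbb R^n$, define the bounded operator

$$(\mathcal Gd)_1(t)=-\int_t^\infty e^{\lambda_1(\tau-t)}d_1(\tau)\,d\tau,\qquad (\mathcal Gd)_k(t)=\int_0^te^{-\lambda_k(t-\tau)}d_k(\tau)\,d\tau,\quad k\ge2.$$

Let $\epsilon$ be small and $\sigma$ continuous. The map $y\mapsto\mathcal G\big(\epsilon\beta\sigma+N(y,\epsilon\sigma)\big)$ is a contraction of the ball of radius $2\|\mathcal G\||\beta|\epsilon$. Indeed, on this ball $N=O(\epsilon^2)$, with Lipschitz constant $O(\epsilon)$. The fixed point solves (18) and satisfies

$$y=\epsilon\,\mathcal G(\beta\sigma)+O(\epsilon^2),\tag{19}$$

uniformly in $t$ and $\sigma$.

Put $\tau_1=(\ln3)/|\lambda_1|$ and $t_i=i\tau_1$. Fix a smooth function $\varpi\not\equiv0$ with values in $[0,1]$ and support in $(0,\tau_1)$. For signs $\sigma_i\in\{-1,1\}$, take

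$$\sigma(t)=\sum_{i\ge0}\sigma_i\,\varpi(t-t_i).$$

By (18), $\dot y$ and $\ddot y$ are $O(\epsilon)$. For small $\epsilon$, Lemma 3 thus turns every sign sequence into a motion in the given neighborhood.

From (18) and (19),

$$p^*\delta(t_i)=\epsilon H_i-\epsilon J\sum_{l\ge0}3^{-l}\sigma_{i+l}+O(\epsilon^2),\qquad J=\beta_1^2\int_0^{\tau_1}e^{\lambda_1\tau}\varpi(\tau)\,d\tau>0.$$

The term $H_i$ collects the components $k\ge2$ and depends only on $\sigma_0,\dots,\sigma_{i-1}$. The sum has the sign of $\sigma_i$, and its modulus lies in $[1/2,3/2]$.

Set $\delta_i=\epsilon H_i/p^*$ and fix $\epsilon$ small enough. Then, for every sign sequence and every $i$, the number $\sin(\delta(t_i)-\delta_i)$ has the sign of $-\sigma_ip^*$ and modulus at least $\epsilon J/(4|p^*|)$.

The data (17) on $[0,t_i]$ depend only on $\sigma_0,\dots,\sigma_{i-1}$. By causality, so does $\hat\delta(t_i)$. We may therefore choose the signs recursively so that

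$$\sigma_i\,p^*\sin\big(\hat\delta(t_i)-\delta_i\big)\ge0.$$

Along the resulting motion, for every $i$,

$$|e^{j\hat\delta(t_i)}-e^{j\delta(t_i)}|\ge\big|\sin(\hat\delta(t_i)-\delta_i)-\sin(\delta(t_i)-\delta_i)\big|\ge\frac{\epsilon J}{4|p^*|}.$$

Hence the angle error does not tend to zero. ∎

*Proof of Proposition 1.* (i) If $pr>0$ on the connected set $\Omega$, then $\Omega$ lies in one open quadrant. In the positive quadrant, every motion evolving in $\Omega$ satisfies Assumption 1, and Proposition 2 with $L_1>0$ solves PF3. In the negative quadrant, we reflect the output of the same observer.

Otherwise $pr\le0$ somewhere in $\Omega$. Being open, $\Omega$ then contains a point with $pr<0$. Lemma 3(i) and Proposition 4(ii) exclude every observer.

(ii) If $r\ne0$ on $\Omega$, then $r$ has a fixed sign there. Proposition 3, with a reflection if $r<0$, solves PF2 and hence PF1. If $r$ vanishes somewhere in $\Omega$, Proposition 4(i) excludes PF1 and hence PF2. ∎

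### C. Optimality of the convergence rate and of the noise orders

**Proposition 5.** *Fix an equilibrium with $p^*,r^*>0$.*

**(i)** *Consider the motions that satisfy Assumption 1 and have the constant data $V^*,I^*$. Along each of them, (9a) gives $|\hat z-z|=O(e^{-\lambda_1t})$. No PF3 observer gives $o(e^{-\lambda_1t})$ along all of them. For the fourth-order model, $\lambda_1=r^*/(p^*T_{q0}')$.*

**(ii)** *Let $Y=\max\{|V^*|,|I^*|\}$, $0<\epsilon\le Y$ and $L_0>0$. Consider motions with the same $p,r,|V|,|I|$ as the equilibrium and with $L_*\le L_0$, read with errors of modulus at most $\epsilon$. For every PF3 observer, the worst-case upper limits of the angle and speed errors are at least $\epsilon/Y$ and $\sqrt{L_0\epsilon/(2Y)}$, respectively.*

*Proof.* (i) By Lemma 1, the true $z$ of such a motion is itself a solution of (9a). Proposition 2, applied to the equilibrium, shows that all solutions of (9a) tend to $z^*$. Near $z^*$ the projection in (5) is inactive, so (9a) is (18) with $\sigma=0$. There

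$$\frac d{dt}|y|\le-\lambda_1|y|+C|y|^2.$$

This gives $|y(t)|\le2|y(t_0)|e^{-\lambda_1(t-t_0)}$ once $|y(t_0)|$ is small, and proves the upper bound.

Now take $y(0)=(\epsilon,0,\dots,0)$ with $\epsilon$ small. The last estimate and variation of constants give $e^{\lambda_1t}y_1(t)=\epsilon+O(\epsilon^2)$, uniformly in $t$. By Lemma 3, this solution is part of a motion that satisfies Assumption 1 and has the same data as the equilibrium. An observer returns the same estimate for both, so its error cannot be $o(e^{-\lambda_1t})$ for both.

For $n=1$ we have $\lambda_1=K/M=r^*/(p^*T)$.

(ii) Put $a=\epsilon/Y$ and

$$\vartheta(t)=\pm a\sin\Big(t\sqrt{L_0/(2a)}\Big).$$

The signals $\delta=\delta^*+\vartheta$, $z=z^*$, $V=V^*e^{j\vartheta}$ and $I=I^*e^{j\vartheta}$ satisfy (16). They define two motions with constant $p,r,|V|,|I|$ and with $|\dot\omega|+\omega^2\le L_0/2+aL_0/2\le L_0$.

Both motions are compatible with the constant readings $V^*,I^*$. Their angles differ periodically by $2a$, and their speeds by $2\sqrt{aL_0/2}$. The triangle inequality completes the proof. ∎

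## VI. Concluding Remarks and Future Research

For bounded motions of a generator with known electrical parameters, the results of [1] have been strengthened in three ways.

**E1** Where $p$ and $r$ are uniformly positive, the whole state is recovered from the PMU data alone. The speed estimate needs an acceleration bound or a growing gain.

**E2** The model may have any number of damper windings. The observer without inputs also admits known saturation of the mutual reactances.

**E3** In the absence of a network model, the admissible operating regions in the $(p,r)$-plane are determined exactly for PF1, PF2 and PF3.

The results are analytical, and tests on sampled field data remain to be done. We have not analyzed the effect of noise on the observer of Section IV. Two further open problems are the inclusion of stator transients and the exact solvability condition when only the field voltage is measured.
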